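\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,bm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\bA}{\bm{A}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\be}{\bm{e}}
\newcommand{\ctr}{\bm{\phi}}
\newcommand{\dev}{\bm{\Delta}}
\newcommand{\cov}{\bA\bm{\Sigma}\bA^{\tr}}
\newcommand{\Fix}{\mathcal{F}_i}
\newcommand{\intK}{\llbracket 1,K\rrbracket}

\newtheorem{prop}{Proposition}
\newtheorem{Lemma}{Lemma}

\title{A Short Proof of the Fixed-Point Property of Cluster Centroids
for Compressed Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor network can cluster compressed data without knowing the number of
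clusters by computing the fixed points of a weighted mean. Dupraz, Pastor and
Socheleau justify this method by a theorem: for large samples and remote
Gaussian clusters, these fixed points are exactly the centroids. We give a
short proof based on one Gaussian integration by parts. The resulting identity
shows both that a cluster attracts every point toward its centroid and that
remote clusters have no effect.

The theorem as printed needs a correction, since it fails for the weight
function $w(t)=(1+t)^{-1/2}$. Our proof covers every case in which it is true.
Indeed, the same identity shows that its conclusion holds if and only if the
integral of $w$ over $[(r-a)^2,(r+a)^2]$ vanishes as $r\to\infty$, for each
$a>0$. The Wald and Gaussian weight functions satisfy this condition.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a wireless sensor network, transmissions account for much of the energy
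budget. When the network has to cluster its measurements, it should therefore
work on compressed data, and it should avoid running an algorithm once for each
possible number of clusters. The algorithms CENTREx and DeCENTREx of Dupraz,
Pastor and Socheleau~\cite{DPS18} meet both requirements. Like Mean
Shift~\cite{Cheng95}, they estimate the centroids as fixed points of a weighted
mean of the data. They rest on the main theorem of that paper
\cite[Proposition~1]{DPS18}, which identifies the fixed points with the
centroids when the sample size, and then the distances between centroids, tend
to infinity.

A first version of this theorem was given in~\cite{PDS17}, for white noise and
one particular weight function. The proofs in~\cite{PDS17} and~\cite{DPS18}
apply the law of large numbers and then call on two separate lemmas.
In~\cite{DPS18}, the first lemma discards the remote clusters by splitting
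their contribution into two terms, each with its own limiting argument. The
second lemma treats the remaining cluster by a computation in dimension one,
which is then extended coordinate by coordinate. More recently, Pastor, Dupraz,
Hbilou and Ansel~\cite{PDHA26} considered data with unequal covariance
matrices, for a mode of convergence that they introduce. We do not address that
extension and have not examined its proof, so our comparison is with the
argument of~\cite{PDS17,DPS18}.

Our purpose is to replace the two lemmas by one identity. In doing so, we have
to correct the statement. The only decay assumed in~\cite{DPS18} is that the
weight function tends to $0$. However, a remote point contributes to the mean
through its weight multiplied by its distance, and this product need not
vanish. As a result, the theorem is false for some of the weight functions that
it allows. We prove it for all the others, with no further restriction on the
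dimension, the covariance, the compression or the clusters. The assertion that
no point other than the centroid is fixed holds without any correction.

Some of our ingredients come from earlier work. The initial use of the law of
large numbers is that of~\cite{PDS17,DPS18}. The interpretation of the
mean-shift vector as a normalized gradient is classical~\cite{Cheng95}, and
Gaussian integration by parts is known as Stein's identity~\cite{Stein81}.
Opposite points are already paired to obtain a sign in
\cite[Lemma~2]{DPS18}. More generally, symmetry and unimodality are the usual
route to uniqueness in M-estimation, see~\cite{FD82,TT00}. What we add is the
use of a single symmetrized identity for all the clusters, together with the
exact condition on the weight function that follows from it.

The model is recalled in Section~\ref{sec:model}, and the theorem is proved in
Section~\ref{sec:centroid}. Section~\ref{sec:weight}, which is not needed for
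that proof, checks our condition for the usual weight functions and shows that
it is necessary.

\section{Signal model and notation}\label{sec:model}
This section describes the model of~\cite{DPS18} and the norm in which
distances are measured.

\subsection{Signal model}
We write $\intK=\{1,\ldots,K\}$. The measurements are Gaussian vectors of
$\R^d$ with covariance matrix $\bm{\Sigma}$. They are compressed by a matrix
$\bA\in\R^{m\times d}$ of rank $m$, and $\cov$ is positive definite. Cluster
$k\in\intK$ consists of the compressed vectors
\[
\bZ_{k,n}=\ctr_k+\bX_{k,n},\qquad n\in\llbracket 1,N_k\rrbracket,
\]
where $\ctr_k\in\R^m$ is the compressed centroid. The noise vectors $\bX_{k,n}$
are independent copies of $\bX\sim\mathcal{N}(0,\cov)$ and do not depend on the
centroids. With $N=\sum_k N_k$, we assume that $N_k/N\to\alpha_k\in(0,1)$ for
each $k$. In particular, $\sum_k\alpha_k=1$ and $K\geqslant 2$.

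\subsection{Mahalanobis norm}
The Euclidean norm is denoted by $\|\cdot\|$. Throughout, $\bC$ is any positive
definite matrix proportional to the noise covariance, so that
$\cov=\mu^2\bC$ with $\mu>0$. Its Mahalanobis norm is
$\nu_{\bC}(\bx)=\|\bC^{-1/2}\bx\|$.

\section{Centroid estimation}\label{sec:centroid}
In this section, we first define the asymptotic fixed points and state the
condition on the weight function. We then prove the theorem.

\subsection{Weighted mean for centroid estimation}
By a \emph{weight function}, we mean a continuous and bounded function
$w:[0,\infty)\to[0,\infty)$ that is not identically zero.\footnote{Before their
proposition, the authors of~\cite{DPS18} introduce $w$ as the derivative of a
convex loss. Convexity cannot be meant as a hypothesis of the proposition: it
would make $w$ non-decreasing, which is impossible for a weight function
tending to $0$. It is not used in their proof.} The centroids are estimated by
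the fixed points of
\[
h_{\bC}(\ctr)=
\frac{\sum_{k,n}w\big(\nu_{\bC}^2(\bZ_{k,n}-\ctr)\big)\,\bZ_{k,n}}
     {\sum_{k,n}w\big(\nu_{\bC}^2(\bZ_{k,n}-\ctr)\big)},
\qquad \ctr\in\R^m .
\]
Given $i\in\intK$, we keep $\ctr_i$ fixed, let the other centroids move away,
and set
\[
\Fix=\Big\{\ctr\in\R^m:\
\lim_{\forall k\neq i,\ \|\ctr_k-\ctr_i\|\to\infty}
\Big(\lim_{N\to\infty}\big(h_{\bC}(\ctr)-\ctr\big)\Big)=0\Big\}.
\]
Proposition~1 of~\cite{DPS18} asserts that, if $w(t)\to0$ as $t\to\infty$, then
for every $\varepsilon>0$,
\begin{equation}\label{eq:claim}
\{\ctr\in\Fix:\ \|\ctr-\ctr_i\|\leqslant\varepsilon\}=\{\ctr_i\}
\quad\text{almost surely.}
\end{equation}
The condition that actually governs~\eqref{eq:claim} is
\begin{equation}\label{eq:tail}
\forall a>0,\quad \lim_{r\to\infty}T(r,a)=0,
\qquad\text{where}\quad
T(r,a)=\int_{(r-a)^2}^{(r+a)^2}w(t)\dt .
\end{equation}

\subsection{Fixed-point analysis}
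The next proposition gives~\eqref{eq:claim} for all $\varepsilon$ at once.

\begin{prop}\label{prop:main}
If the weight function $w$ satisfies~\eqref{eq:tail}, then for every
$i\in\intK$, we have $\Fix=\{\ctr_i\}$ almost surely.
\end{prop}

\begin{IEEEproof}
Multiplying all vectors by $\bC^{-1/2}$, we may assume that
$\nu_{\bC}=\|\cdot\|$ and $\bX\sim\mathcal{N}(0,\mu^2\mathbf{I}_m)$. Set
$\dev_k=\ctr_k-\ctr$ and
\[
F(\dev)=\E{w(\|\dev+\bX\|^2)(\dev+\bX)},\qquad
G(\dev)=\E{w(\|\dev+\bX\|^2)}>0 .
\]
By the strong law of large numbers, almost surely,
\begin{equation}\label{eq:lln}
\lim_{N\to\infty}\big(h_{\bC}(\ctr)-\ctr\big)
=\frac{\sum_k\alpha_kF(\dev_k)}{\sum_k\alpha_kG(\dev_k)} .
\end{equation}
(The Appendix recalls why one null set serves for all $\ctr$ and all
centroids.) The denominator stays between the positive constants
$\alpha_iG(\dev_i)$ and $\sup w$. Hence $\ctr\in\Fix$ if and only if
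\begin{equation}\label{eq:num}
\alpha_iF(\dev_i)+\sum_{k\neq i}\alpha_kF(\dev_k)\longrightarrow0
\quad\text{as}\quad \min_{k\neq i}\|\dev_k\|\to\infty .
\end{equation}
It thus suffices to show that $F$ vanishes exactly at the origin and tends to
$0$ at infinity.

Consider the signed integral
\[
I_{\dev}(\bx)=\int_{\|\dev-\bx\|^2}^{\|\dev+\bx\|^2}w(t)\dt .
\]
Its gradient in $\bx$ is
$2w(\|\dev+\bx\|^2)(\dev+\bx)+2w(\|\dev-\bx\|^2)(\dev-\bx)$, which is
continuous and grows at most linearly. Since $\bX$ and $-\bX$ have the same
law, $\E{\nabla I_{\dev}(\bX)}=4F(\dev)$. The density $p$ of $\bX$ satisfies
$\mu^2\nabla p(\bx)=-p(\bx)\bx$, so an integration by parts gives
\begin{equation}\label{eq:key}
4\mu^2F(\dev)=\E{I_{\dev}(\bX)\,\bX}.
\end{equation}

\emph{Zeros of $F$.} Since $I_{-\dev}=-I_{\dev}$, the function $F$ is odd and
$F(0)=0$. Since $\|\dev+\bx\|^2-\|\dev-\bx\|^2=4\dev^{\tr}\bx$ and
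$w\geqslant0$,
\begin{equation}\label{eq:sign}
I_{\dev}(\bx)\,\dev^{\tr}\bx\geqslant0\qquad\text{for all }\bx\in\R^m .
\end{equation}
Let $r=\|\dev\|>0$. For $\bx=\lambda\dev$ with $\lambda\geqslant1$, the
intervals of integration $\big((\lambda-1)^2r^2,(\lambda+1)^2r^2\big)$ cover
$(0,\infty)$, so one of them contains a point where $w>0$. The continuous
function in~\eqref{eq:sign} is therefore positive somewhere,
and~\eqref{eq:key} gives $\dev^{\tr}F(\dev)>0$.

\emph{Limit of $F$.} Both endpoints $\|\dev\pm\bx\|^2$ lie between
$(r-\|\bx\|)^2$ and $(r+\|\bx\|)^2$, so~\eqref{eq:key} gives
\[
4\mu^2\|F(\dev)\|\leqslant\E{T(r,\|\bX\|)\,\|\bX\|}.
\]
By~\eqref{eq:tail}, the integrand tends to $0$ as $r\to\infty$, and
$M=\sup_{s\geqslant1}T(s,1)$ is finite. Moreover $T(r,a)\leqslant M(a+1)$,
because $[\,|r-a|,r+a\,]$ is covered by at most $a+1$ intervals $[s-1,s+1]$
with $s\geqslant1$. By dominated convergence, $F(\dev)\to0$ as
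$\|\dev\|\to\infty$.
\end{IEEEproof}

The sign and the size of the integrand in~\eqref{eq:key} thus do the work of
Lemmas~2 and~1 of~\cite{DPS18}, respectively. There is no reduction to
dimension one, no splitting of the contribution of a remote cluster, and no
need to find the limit of the denominator in~\eqref{eq:lln}. Note also
that~\eqref{eq:tail} is used in the last paragraph only.

\section{Weight function}\label{sec:weight}
In this section, we compare~\eqref{eq:tail} with the assumption $w(t)\to0$
of~\cite{DPS18}. We keep the coordinates and the notation of the previous
proof, and we fix a unit vector $\be\in\R^m$.

\subsection{Weight functions for clustering}
Every integrable weight function satisfies~\eqref{eq:tail}. This covers both
choices discussed in~\cite{DPS18}. The Gaussian weight
$w(t)=\beta e^{-\beta t}$, $\beta>0$, has integral $1$. The Wald weight
$w(t)=\mathbb{P}[\chi^2_m>t]$, used by CENTREx and DeCENTREx, has integral
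$\E{\chi_m^2}=m$.

The interval defining $T(r,a)$ has length $4ra$. Hence~\eqref{eq:tail} also
holds whenever $\sqrt{t}\,w(t)\to0$. For non-increasing $w$, the two conditions
are equivalent, since $T(r,a)\geqslant4ra\,w((r+a)^2)$. In general,
\eqref{eq:tail} is strictly weaker: an integrable weight function tending to
$0$ may have a narrow peak of height $n^{-1/4}$ at each integer $n\geqslant1$.

\subsection{Necessity of the condition}
The assumption $w(t)\to0$ does not imply~\eqref{eq:claim}. Take
$w(t)=(1+t)^{-1/2}$. By bounded convergence, as $r\to\infty$,
\[
F(r\be)=\E{\frac{r\be+\bX}{\sqrt{1+\|r\be+\bX\|^2}}}\longrightarrow\be
\qquad\text{and}\qquad G(r\be)\longrightarrow0 .
\]
For $K=2$, $\ctr=\ctr_1$ and $\ctr_2=\ctr_1+r\be$, the ratio~\eqref{eq:lln}
then tends to $\alpha_2\be/(\alpha_1G(0))\neq0$. Thus
$\ctr_1\notin\mathcal{F}_1$. The step of~\cite{DPS18} that fails here is
Lemma~1(ii), whose proof applies dominated convergence to a moving Gaussian
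density without an integrable majorant.

The next proposition shows that Proposition~\ref{prop:main} leaves out no case
in which~\eqref{eq:claim} is true.

\begin{prop}\label{prop:converse}
If the weight function $w$ does not satisfy~\eqref{eq:tail}, then for every
$i\in\intK$, we have $\Fix=\varnothing$ almost surely.
\end{prop}

\begin{IEEEproof}
We assume that some $\ctr$ satisfies~\eqref{eq:num} and deduce~\eqref{eq:tail}.
Apply~\eqref{eq:num} with $\dev_k=kr\be$ for all $k\neq i$, then with
$\dev_k=-kr\be$, and subtract. Since $F$ is odd,
$\sum_{k\neq i}\alpha_k\,\be^{\tr}F(kr\be)\to0$ as $r\to\infty$. This sum is
not empty, and its terms are non-negative by~\eqref{eq:key}
and~\eqref{eq:sign}. Therefore $\be^{\tr}F(r\be)\to0$.

Fix $a>0$ and let $B$ be the ball of radius $1$ centered at $(a+1)\be$. For
$\bx\in B$ and $r\geqslant a+1$, we have
\[
\be^{\tr}\bx\geqslant a,\qquad
\|r\be+\bx\|\geqslant r+a,\qquad
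\|r\be-\bx\|\leqslant r-a,
\]
so that $I_{r\be}(\bx)\,\be^{\tr}\bx\geqslant a\,T(r,a)$. Outside $B$, this
product is non-negative by~\eqref{eq:sign}. Hence~\eqref{eq:key} gives
\[
4\mu^2\,\be^{\tr}F(r\be)\geqslant a\,\mathbb{P}[\bX\in B]\;T(r,a),
\]
and $T(r,a)\to0$ as $r\to\infty$.
\end{IEEEproof}

Propositions~\ref{prop:main} and~\ref{prop:converse} together show
that~\eqref{eq:claim} is equivalent to~\eqref{eq:tail}. They also show that
$\Fix\subset\{\ctr_i\}$ almost surely for every weight function, and in
particular under the hypotheses printed in~\cite{DPS18}.

\section{Conclusion \& perspectives}
The fixed-point theorem behind CENTREx and DeCENTREx follows from the law of
large numbers and the identity~\eqref{eq:key}. Its decay assumption has to be
replaced by~\eqref{eq:tail}, which is necessary and sufficient. The algorithms
of~\cite{DPS18} are unaffected, since their weight function is integrable.

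The identity also bounds the effect of a remote cluster at a finite distance.
It could therefore be a starting point for estimating the bias of the estimated
centroids when the clusters are only moderately separated.

\appendix
For given $\ctr$ and centroids, \eqref{eq:lln} is the ordinary strong law, which
is the form used in~\cite{DPS18}. To obtain it for all of them outside a single
null set, apply the following standard fact, in each cluster, to
$w(\|\bx\|^2)$ and to the components of $w(\|\bx\|^2)\bx$. The argument goes
back to Wald~\cite{Wald49}.

\begin{Lemma}
Let $\bX_1,\bX_2,\ldots$ be independent copies of $\bX$, and let
$f:\R^m\to\R$ be continuous with at most linear growth. Almost surely,
$\frac1n\sum_{j=1}^nf(\dev+\bX_j)\to\E{f(\dev+\bX)}$ for all $\dev\in\R^m$.
\end{Lemma}

\begin{IEEEproof}
For each open ball $B$ with rational center and radius, the function
$f_B(\bx)=\sup_{\bm{u}\in B}f(\bm{u}+\bx)$ is measurable and has at most linear
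growth. Outside one null set, the strong law holds for these countably many
functions. Then
$\limsup_n\frac1n\sum_{j=1}^nf(\dev+\bX_j)\leqslant\E{f_B(\bX)}$ whenever
$\dev\in B$. As $B$ shrinks to $\dev$, the right-hand side tends to
$\E{f(\dev+\bX)}$ by dominated convergence. The same argument for $-f$ gives
the lower bound.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{DPS18}
E.~Dupraz, D.~Pastor, and F.-X. Socheleau, ``Decentralized clustering on
compressed data without prior knowledge of the number of clusters,''
arXiv:1807.04566, 2018.

\bibitem{Cheng95}
Y.~Cheng, ``Mean shift, mode seeking, and clustering,'' \emph{IEEE Trans.
Pattern Anal. Mach. Intell.}, vol.~17, no.~8, pp.~790--799, 1995.

\bibitem{PDS17}
D.~Pastor, E.~Dupraz, and F.-X. Socheleau, ``Decentralized clustering based on
robust estimation and hypothesis testing,'' arXiv:1706.03537, 2017.

\bibitem{PDHA26}
D.~Pastor, E.~Dupraz, I.~Hbilou, and G.~Ansel, ``A novel theoretical analysis
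for clustering heteroscedastic Gaussian data without knowledge of the number of
clusters,'' arXiv:2604.01943, 2026.

\bibitem{Stein81}
C.~M. Stein, ``Estimation of the mean of a multivariate normal distribution,''
\emph{Ann. Statist.}, vol.~9, no.~6, pp.~1135--1151, 1981.

\bibitem{FD82}
D.~A. Freedman and P.~Diaconis, ``On inconsistent M-estimators,'' \emph{Ann.
Statist.}, vol.~10, no.~2, pp.~454--461, 1982.

\bibitem{TT00}
K.~S. Tatsuoka and D.~E. Tyler, ``On the uniqueness of S-functionals and
M-functionals under nonelliptical distributions,'' \emph{Ann. Statist.},
vol.~28, no.~4, pp.~1219--1243, 2000.

\bibitem{Wald49}
A.~Wald, ``Note on the consistency of the maximum likelihood estimate,''
\emph{Ann. Math. Statist.}, vol.~20, no.~4, pp.~595--601, 1949.

\end{thebibliography}
\end{document}
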